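# One-Step Stopping in Sequential Compressed Sensing with Discrete Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential compressed sensing, a decoder stops when its current reconstruction correctly predicts new measurements. Malioutov, Sanghavi and Willsky proved that one correct prediction certifies exact recovery for continuous measurement ensembles. For Bernoulli measurements their rule waits for $T$ correct predictions, with error bound $2^{-T}$.

We show that basis pursuit needs only one correct prediction in every i.i.d. subgaussian ensemble, including the Bernoulli one. For every signal in $\mathbb R^N$, the probability that a wrong reconstruction from $M$ measurements predicts the next one is at most $C\exp(-cM/\log^{17}(eN/M))$. The exponent is optimal up to the logarithmic factor. After polylogarithmically many measurements, the guarantee holds at all steps simultaneously. We also obtain a sparsity test that uses no extra measurement, and an error bound for near-sparse signals that uses one.

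The choice of decoder matters. With Bernoulli measurements, one step suffices for all sparse decoders only from about $M=N^{2/3}$ onwards. From a polylogarithmic starting point, three steps suffice for all feasible decoders and two do not.

## I. Introduction

In compressed sensing, a signal $x^*\in\mathbb R^N$ is reconstructed from random linear measurements $y_i=a_i'x^*$. The number of measurements required depends on the signal, and is seldom known in advance. Malioutov, Sanghavi and Willsky [1] proposed to acquire them one at a time and to compute a reconstruction $\hat x^M$ after each, for example by basis pursuit:

$$\hat x^M\in\arg\min\|x\|_1\quad\text{s.t.}\quad a_i'x=y_i,\quad i=1,\dots,M.\tag{1}$$

Their central result is that, for a continuous ensemble, the agreement $\hat x^{M+1}=\hat x^M$ implies $\hat x^M=x^*$ almost surely. So does the condition $\|\hat x^M\|_0<M$ [1, Props. 1 and 2].

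For equiprobable $\pm1$ (Bernoulli) entries, they bound the probability of a false $T$-step agreement by $2^{-T}$ [1, Prop. 3]. For one step this is only $1/2$, and it applies to a single value of $M$. An analysis that treats the error $\delta=\hat x^M-x^*$ as an arbitrary fixed vector cannot do better, as $\delta=(1,1,0,\dots,0)$ shows.

In this paper we study which error vectors actually occur. Our main result, Proposition 3, shows that for basis pursuit, every signal, every i.i.d. subgaussian ensemble and all $M\le N$,

$$P\big(\hat x^M\ne x^*,\ a_{M+1}'\hat x^M=y_{M+1}\big)\le C\exp\Big(-\frac{cM}{\log^{17}(eN/M)}\Big).\tag{2}$$

The difficulty is that, for $M\ll N^{2/3}$, the kernel of a Bernoulli matrix contains sparse vectors with entries $0,\pm1$. A new measurement misses such an error fairly often, and we must show that basis pursuit avoids them. The idea is to resample a small fraction of the matrix entries. The resampled matrix determines a short list of possible supports for $\hat x^M$. Given that matrix, the original one is still random enough to exclude arithmetically structured errors on every support in the list.

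In Section III we turn this idea into a general criterion, Proposition 1, and deduce a bound for all sparse decoders. In Section IV we verify the criterion for basis pursuit, using the dual linear program. Section V gives error bounds for near-sparse signals. In Section VI we show that the one-step rule can fail for other decoders, and find how many steps they need.

Among earlier results, Ward's cross-validation bounds [2] estimate the error of any decoder accurately, but use on the order of $\log(1/\gamma)$ extra measurements for failure probability $\gamma$. The singularity probability of a square Bernoulli matrix, on which a heuristic in [1] rests, is now understood [3], [4]. However, a bound of order $2^{-M}$ does not survive a union bound over all supports when $N\ge2M$.

The closest work we know is that of Ferber, Sah, Sawhney and Zhu [5, Prop. 3.1]. For fixed $\gamma>0$, they exclude structured kernel vectors with at most $(1-\gamma)M$ nonzero entries when $N\le M^{1+1/(2-2\gamma)-o(1)}$. Our Proposition 2 is a quantitative relative of their result, and the exponent $2/3$ corresponds to $\gamma\to0$. The bound (2) extends far beyond this range. We measure arithmetic structure by the least common denominator method of Rudelson and Vershynin [6], [7]. The resampling operation is the usual one from the study of noise sensitivity [8].

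## II. Brief overview of the setting and tools

The entries of the $a_i$ are independent copies of a variable $\xi$ with mean $0$, variance $1$ and $E e^{\xi^2/\kappa^2}\le2$. Positive constants $c,C,c_0,c_1,\dots$ depend only on $\kappa$, and $c,C$ may change from line to line. The signal $x^*$ is fixed and arbitrary.

For $1\le M\le N$, let $A$ be the matrix with rows $a_1',\dots,a_M'$ and columns $b_1,\dots,b_N$, and put

$$\ell=\log(eN/M),\qquad \delta=\hat x^M-x^*.$$

We write $\|\cdot\|$ for the Euclidean or operator norm, and $w_J$ for $w$ with its entries outside $J$ set to zero.

A decoder computes $\hat x^M$ measurably from the first $M$ measurements. Randomized decoders are covered by conditioning on their seed. A decoder is *feasible* if $A\hat x^M=Ax^*$, and *sparse* if in addition $\|\hat x^M\|_0\le M$. By *basis pursuit* we mean any sparse decoder that solves (1). A basic optimal solution, as returned by the simplex method, has at most $M$ nonzero entries, and ties among such solutions may be broken arbitrarily.

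The *$T$-step rule started at $M_0$* returns $\hat x^M$ for the first $M\ge M_0$ at which $\hat x^M$ satisfies the next $T$ measurements. The agreement $\hat x^M=\dots=\hat x^{M+T}$ implies this condition, so our error bounds also cover the rule that compares solutions.

We use the following known facts.

**(F1)** [9, Thm. 4.6.1] Fix a subspace of dimension $d$ and $t\ge0$, and let $\gamma=(\sqrt d+t)/\sqrt M$. With probability at least $1-2e^{-t^2}$, all its unit vectors $w$ satisfy $\big|\|Aw\|^2/M-1\big|\le C\max(\gamma,\gamma^2)$.

**(F2)** [6, Lemma 2.2] Suppose $X_1,\dots,X_M$ are independent and $P(|X_i|\le r)\le Lr$ for all $r\ge r_0$. Then $P(\sum_i X_i^2\le r^2M)\le(CLr)^M$ for all $r\ge r_0$.

**(F3)** [6, Thm. 1.2] For $M=N$, the matrix $A$ is singular with probability at most $e^{-cN}$.

**(F4)** [10] Take $N>M$ i.i.d. points in $\mathbb R^M$, and let $p\ge8/N$. The probability that some open half-space of measure greater than $p$ contains none of them is at most $2(2eN/(M+1))^{M+1}2^{-pN/2}$.

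We also use three elementary counts.

- There are at most $(eN/d)^d$ subsets of $\{1,\dots,N\}$ of size at most $d$, for real $0<d\le N$.
- A ball of radius $R$ in $\mathbb R^M$ contains at most $(C+CR/\sqrt M)^M$ integer points.
- A subset of a $d$-dimensional ball of radius $R$ has a $\rho$-net of at most $(1+2R/\rho)^d$ of its own points.

If $\hat x^M$ has support $J$, then $\delta$ lies in the subspace

$$E_J=\{x+\lambda x^*:\ \operatorname{supp}x\subset J,\ \lambda\in\mathbb R\}.$$

We need the usual restricted isometry estimates on these subspaces.

**Lemma 1.** *Let $m=\lfloor c_0M/\ell\rfloor$, with $c_0$ sufficiently small. With probability at least $1-Ce^{-cM}$,*

$$\big|(Aw)'(A\bar w)/M-w'\bar w\big|\le\tfrac1{12}\|w\|\|\bar w\|\quad\text{for all }w,\bar w\in E_J,\ |J|\le2m,\tag{3}$$

$$\|Aw\|\le C\sqrt{M\ell}\,\|w\|\quad\text{for all }w\in E_J,\ |J|\le2M.\tag{4}$$

*Proof.* We may assume that $M$ is large. The number of sets in (3) is at most $\exp(2c_0M(2+\log(1/c_0)))$. Apply (F1) with $t=c\sqrt M$ for a small $c$, and choose $c_0$ small enough for a union bound. Polarization then gives (3). There are at most $e^{2M\ell}$ sets in (4), and for these we take $t=2\sqrt{M\ell}$. $\square$

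Denote this event by $\mathcal G$. Call a unit vector $v$ *spread* if $\|v_{R^c}\|\ge c_1/\sqrt\ell$ whenever $|R|\le m$. For a suitable $c_1$, on $\mathcal G$ every unit vector $v\in E_J\cap\ker A$ with $|J|\le M$ is spread. Indeed, $v_{R^c}\in E_{J\cup R}$, so

$$\tfrac12\sqrt M\,\|v_R\|\le\|Av_R\|=\|Av_{R^c}\|\le C\sqrt{M\ell}\,\|v_{R^c}\|.$$

## III. Stopping rule for sparse decoders

We first quantify when a measurement is unlikely to miss a vector. Let $m\ge4$, $D_0=\sqrt m/2$ and $\alpha\ge1$. Following [6], [7], define the least common denominator of a unit vector by

$$D(v)=\inf\{\theta\ge D_0:\ \operatorname{dist}(\theta v,\mathbb Z^N)\le\alpha\}.$$

The next lemma is a variant of their small ball estimate. We prove it in the Appendix.

**Lemma 2.** *Let $0<\eta\le1$. Let $\zeta\in\mathbb R^N$ have independent entries, each equal to its own prescribed constant with probability $1-\eta$ and to a fresh copy of $\xi$ otherwise. For every spread $v$ and $r\ge0$,*

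$$P(|\zeta'v|\le r)\le C\sqrt{\ell/\eta}\,\big(r+1/D(v)\big)+Ce^{-c_2\eta\alpha^2}.$$

Form $\tilde A$ from $A$ by replacing each entry, independently with probability $\eta$, by a fresh copy of $\xi$. The pairs $(A,\tilde A)$ and $(\tilde A,A)$ have the same law. Hence, given $\tilde A$, the rows of $A$ are independent and of the form considered in Lemma 2. The matrix $\tilde A$ appears only in the analysis.

Let $Q\ge1$. We call a sparse decoder *$(\eta,Q,q)$-predictable* at step $M$ if there is a list $\mathcal L(\tilde A)$ of sets of size at most $M$, determined by $\tilde A$, with two properties:

- $E|\mathcal L(\tilde A)|\le Q^M$.
- $P(\operatorname{supp}\hat x^M\in\mathcal L(\tilde A)\mid A)\ge1/2$ for all $A$ outside a set of probability at most $q$.

**Proposition 1.** *Suppose the decoder is $(\eta,Q,q)$-predictable, and let $\Lambda=Q^2\ell^3/\eta^2$. For all $T\ge1$ and $\epsilon\ge0$,*

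$$P\Big(\delta\ne0,\ \max_{1\le i\le T}|a_{M+i}'\delta|\le\epsilon\|\delta\|\Big)\le(C\epsilon\sqrt\ell)^T+Ce^{-cM/\Lambda}+q.\tag{5}$$

*Moreover, with $h=C\Lambda\log(2\Lambda)$,*

$$P\big(\delta\ne0,\ \|\hat x^M\|_0\le M-h\big)\le Ce^{-cM/\Lambda}+q.\tag{6}$$

*Proof.* For a small $c_3$ to be chosen, set

$$\alpha=\frac{c_3\sqrt{\eta M}}{Q\ell^{3/2}},\qquad D_1=e^{c_2\eta\alpha^2}=e^{c_2c_3^2M/\Lambda}.$$

The claims are trivial if $M/\Lambda$ is bounded by a constant. We may therefore assume $M\ge\Lambda$, $m\ge4$ and $\alpha\ge1$. Since $c_3$ is small, we also have $\alpha\le D_0$ and $D_1\le e^M$.

Fix $\tilde A$ and a set $J$ with $|J|\le M$. Let $D\le D_1$, and let $V\subset E_J$ be a fixed set of spread vectors with $D(v)\ge D$. Lemma 2 and (F2) give

$$P(\|Av\|\le r\sqrt M\mid\tilde A)\le(Cr\sqrt{\ell/\eta})^M\qquad(v\in V,\ r\ge1/D).$$

Suppose $V$ has a $\rho$-net of $n$ of its own points, where $\rho\ge1/D$. If $\mathcal G$ holds and $V$ meets $\ker A$, then by (4) some net point has $\|Av\|\le C\rho\sqrt{M\ell}$. Thus

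$$P(\mathcal G,\ V\cap\ker A\ne\emptyset\mid\tilde A)\le n\,(C\rho\ell/\sqrt\eta)^M.\tag{7}$$

First we apply (7) to vectors with a small denominator. For $D=2^iD_0<D_1$, $i\ge0$, let $V$ consist of the spread $v\in E_J$ with $D\le D(v)<2D$. Given such a $v$, put $\theta=D(v)$ and choose $z\in\mathbb Z^J$ with $\|\theta v_J-z\|\le\alpha$. Then $\|z\|\le3D$. Also $v_{J^c}=\lambda x^*_{J^c}/\|x^*_{J^c}\|$ with $|\lambda|\le1$. (If $x^*_{J^c}=0$, then $v_{J^c}=0$ and we take $\lambda=0$.)

Give $v$ the label $(z,\lfloor\theta\rfloor,\lfloor\lambda D\rfloor)$. We have $\|\lfloor\theta\rfloor v_J-z\|\le2\alpha$ and $\lfloor\theta\rfloor\ge D/2$. Two vectors with the same label are therefore within $9\alpha/D$ of each other. Since $D\ge c\sqrt{M/\ell}$, the number of labels is at most $D^2(CD\sqrt{\ell/M})^M$. Choosing one vector for each label that occurs, we bound (7) by

$$D^2\Big(\frac{C\alpha\ell^{3/2}}{\sqrt{\eta M}}\Big)^M=D^2(Cc_3/Q)^M.$$

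Here $C$ does not depend on $c_3$. The sum over $D$ is at most $2e^{2M}(Cc_3/Q)^M$, and we choose $c_3$ to make this at most $(eQ)^{-M}$.

Next suppose $|J|\le M-h$, and let $V$ consist of the spread $v\in E_J$ with $D(v)\ge D_1$. Take $\rho=1/D_1$ and $n\le(3D_1)^{M-h+1}$. Then (7) is at most $D_1^{1-h}(C\ell/\sqrt\eta)^M$. Since $Q\ell/\sqrt\eta\le\Lambda$, this too is at most $(eQ)^{-M}$ if the constant in $h$ is large.

Call $J$ *bad* if $E_J\cap\ker A$ contains a unit vector with $D(v)<D_1$, or if $|J|\le M-h$ and $E_J\cap\ker A\ne\{0\}$. We have shown that

$$P(\mathcal G,\ J\text{ is bad}\mid\tilde A)\le2(eQ)^{-M}.$$

Sum over $J\in\mathcal L(\tilde A)$ and take expectations. The probability that $\mathcal G$ holds and the list contains a bad set is at most $2e^{-M}$. Both $\mathcal G$ and badness depend on $A$ alone, so predictability gives

$$P(\mathcal G,\ \operatorname{supp}\hat x^M\text{ is bad})\le4e^{-M}+q.$$

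Together with Lemma 1, this proves (6).

Finally, suppose that $\mathcal G$ holds, the support is not bad, and $\delta\ne0$. Then $v=\delta/\|\delta\|$ is spread and $D(v)\ge\sqrt{D_0D_1}$. Also $D_0\ge c\ell$, because $M\ge\ell^3$. By Lemma 2 with $\eta=1$, each new measurement independently satisfies $|a_{M+i}'v|\le\epsilon$ with probability at most $C\epsilon\sqrt\ell+CD_1^{-1/2}$. Now (5) follows from $\min(1,s+t)^T\le(2s)^T+2t$ for $s,t\ge0$. $\square$

Listing all possible supports already gives a bound for every sparse decoder.

**Proposition 2.** *For every sparse decoder,*

$$P\big(\hat x^M\ne x^*,\ a_{M+1}'\hat x^M=y_{M+1}\big)\le C\exp\Big(-\frac{cM^3}{N^2\ell^3}\Big).$$

*Proof.* The list of all sets of size at most $M$ shows that the decoder is $(1,eN/M,0)$-predictable. Apply (5) with $T=1$ and $\epsilon=0$. $\square$

## IV. Stopping rule for basis pursuit

For basis pursuit we can replace $Q=eN/M$ by a power of $\ell$. Linear programming duality provides $u\in\mathbb R^M$ with

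$$\|A'u\|_\infty\le1,\qquad u'Ax^*=\|\hat x^M\|_1.\tag{8}$$

It follows that $|b_j'u|=1$ for all $j\in\operatorname{supp}\hat x^M$. An approximation to $u$ therefore nearly identifies the support, provided that few columns come close to equality. This proviso can fail when $u$ is concentrated on a few coordinates: for $u=(1,0,\dots,0)$, every Bernoulli column attains equality. The next lemma lets us exclude such $u$.

**Lemma 3.** *Suppose $\|x^*\|_0>m\ge1$. There is a unit vector $w$, depending only on $x^*$ and $m$, such that on $\mathcal G$ we have $\|Aw\|\le2\sqrt M$ and $u'Aw\ge\sqrt m/2$ for every $u$ satisfying (8).*

*Proof.* Let $S$ index the $m$ largest entries of $x^*$ in magnitude, and let $t>0$ be the smallest of these magnitudes. Define

$$\bar x=t\operatorname{sgn}(x_S^*)+x^*_{S^c},\qquad w=\frac{\bar x}{\|\bar x\|},\qquad g=\operatorname{sgn}(x^*_S)+\frac{\sqrt m}{2\|\bar x\|}\,x^*_{S^c}.$$

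These vectors lie in $E_S$, so (3) gives $\|Aw\|\le2\sqrt M$. Since $\|\bar x\|\ge t\sqrt m$, we have $\|g_{S^c}\|_\infty\le1/2$. Also $\|g\|\le\frac32\sqrt m$.

Write $\hat x=\hat x^M$. As in [11], split $S^c$ into blocks $S_1,S_2,\dots$ of size $m$ (the last may be smaller), in decreasing order of $|\hat x_j|$. Then $\delta=\sum_i\delta_i$, where $\delta_1=\hat x_{S\cup S_1}-x^*$ and $\delta_i=\hat x_{S_i}$ for $i\ge2$. The ordering gives

$$W:=\sum_{i\ge2}\|\delta_i\|\le\|\hat x_{S^c}\|_1/\sqrt m.$$

From $A\delta=0$ and (3) we get $\|\delta_1\|\le2W$. Both $g$ and $\delta_i$ lie in $E_{S\cup S_i}$, so (3) also gives

$$|g'\delta|=\big|g'\delta-(Ag)'(A\delta)/M\big|\le\tfrac1{12}\|g\|\cdot3W\le\tfrac38\|\hat x_{S^c}\|_1.$$

Consequently

$$\|\hat x\|_1\ge g'\hat x+\tfrac12\|\hat x_{S^c}\|_1\ge g'x^*=\|x_S^*\|_1+\frac{\sqrt m\,\|x^*_{S^c}\|^2}{2\|\bar x\|}.$$

On the other hand, (8) gives

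$$\|\hat x\|_1\le\|x^*-\bar x\|_1+u'A\bar x=\|x^*_S\|_1-mt+u'A\bar x.$$

Combining the two, and using $\|\bar x\|^2=mt^2+\|x^*_{S^c}\|^2$, we obtain

$$u'A\bar x\ge mt+\frac{\sqrt m\,\|x^*_{S^c}\|^2}{2\|\bar x\|}\ge\frac{\sqrt m}2\|\bar x\|.\qquad\square$$

Let $b\in\mathbb R^M$ be a fresh column, and write $P_b$ for probability over $b$ alone. For some $c_4$,

$$P_b(b'u>c_4\|u\|)\ge c_4\qquad\text{for all }u\ne0.\tag{9}$$

Indeed, $Y=b'u/\|u\|$ has mean $0$, variance $1$ and bounded fourth moment. Hölder's inequality gives $EY_+=E|Y|/2\ge c$, and the Paley–Zygmund inequality for $Y_+$ gives (9).

We now show that the tail of $b'u$ cannot drop abruptly if $u$ is not concentrated.

**Lemma 4.** *Suppose $u$ has norm at least $\sigma>0$ after its $k$ largest entries in magnitude are deleted. Then, for $\tau=c_4\sigma/\sqrt k$,*

$$P_b(|b'u|\ge1-\tau)\le C\,P_b(|b'u|>1)+2e^{-c_4k/8}.$$

*Proof.* Sort the entries of $u$ by decreasing magnitude. For $1\le r\le k$, let block $r$ consist of positions $r,r+k,r+2k,\dots$. The entry in position $r+ik$ dominates those in positions $(i+1)k+1,\dots,(i+2)k$. Each block therefore has norm at least $\sigma/\sqrt k$.

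Write $X=b'u=Y_1+\dots+Y_k$ as a sum over blocks. By (9), each of the events $Y_r>\tau$ and $Y_r\le0$ has probability at least $c_4$. By Chernoff's bound, at least $c_4k/2$ of the $Y_r$ are nonpositive, except with probability $e^{-c_4k/8}$.

Resample one uniformly chosen block. The new sum has the same law as $X$. It exceeds $1$ if $X\ge1-\tau$, the old block sum is nonpositive, and the new block sum exceeds $\tau$. Hence

$$P(X>1)\ge\tfrac12c_4^2\big(P(X\ge1-\tau)-e^{-c_4k/8}\big).$$

Add the same inequality for $-u$. $\square$

We can now prove the main result.

**Proposition 3.** *For basis pursuit, every $x^*\in\mathbb R^N$, and all $1\le M\le N$, $T\ge1$ and $\epsilon\ge0$,*

$$P\Big(\delta\ne0,\ \max_{1\le i\le T}|a_{M+i}'\delta|\le\epsilon\|\delta\|\Big)\le(C\epsilon\sqrt\ell)^T+Ce^{-cM/\ell^{17}}.\tag{10}$$

*In particular, (2) holds. Moreover,*

$$P\big(\hat x^M\ne x^*,\ \|\hat x^M\|_0\le M-C\ell^{18}\big)\le Ce^{-cM/\ell^{17}}.\tag{11}$$

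*Proof.* We may assume that $M/\ell^{17}$ exceeds a large constant. Let $\ell_0$ be another large constant. If $\ell\le\ell_0$, the list of all supports has $\Lambda\le C$, and Proposition 1 gives both claims. If $\|x^*\|_0\le m$, then $\delta=0$ on $\mathcal G$, because a restricted isometry constant of order $2m$ below $\sqrt2-1$ guarantees exact recovery [11]. So assume $\ell>\ell_0$ and $\|x^*\|_0>m$.

First we locate the dual vector. Take $w$ from Lemma 3. Call $A$ *regular* if the following hold:

- the event $\mathcal G$;
- every open half-space of $P_b$-measure greater than $CM\ell/N$ contains a column of $A$;
- $\|Aw\|_\infty\le\sqrt M/\ell^2$.

The entries of $Aw$ are subgaussian. By Lemma 1 and (F4), regularity therefore fails with probability

$$q\le Ce^{-cM}+2Me^{-cM/\ell^4}\le Ce^{-cM/\ell^4},$$

where the last step uses $M/\ell^4\ge\sqrt M$.

Let $A$ be regular and let $u$ satisfy (8). Neither half-space $\{b:\pm b'u>1\}$ contains a column, so

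$$P_b(|b'u|>1)\le CM\ell/N=C\ell e^{1-\ell}<c_4.$$

By (9), $\|u\|\le1/c_4$. Let $R$ index the $k=\lceil8\ell/c_4\rceil$ largest entries of $u$. Since $\ell_0$ is large,

$$|u_R'Aw|\le\frac{\sqrt{kM}}{c_4\ell^2}\le\frac{\sqrt m}4.$$

Lemma 3 now gives $\|u_{R^c}\|\ge\sqrt m/(8\sqrt M)\ge c/\sqrt\ell$. Apply Lemma 4, noting that $2e^{-\ell}\le M/N$. For suitable $\tau=c/\ell$ and $p=CM\ell/N\ge M/N$, it shows that $u$ lies in the deterministic set

$$U=\{u:\ \|u\|\le1/c_4,\ \ P_b(|b'u|\ge1-\tau)\le p\}.$$

Next we construct the list. Put $\eta=c_5/\ell^4$ with $c_5$ small, and let $U_0\subset U$ be a $\sqrt\eta$-net of size at most $(C\ell^2)^M$. Write $\tilde b_j$ for the columns of $\tilde A$. Let $\mathcal L(\tilde A)$ consist of the sets $J$ with $|J|\le M$ for which some $\bar u\in U_0$ satisfies

$$|\tilde b_j'\bar u|\ge1-\tau\quad\text{for all but at most }M/\ell\text{ indices }j\in J.$$

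The $\tilde b_j$ are independent copies of $b$, so

$$E|\mathcal L(\tilde A)|\le|U_0|\Big(\sum_{i\le M}\binom Nip^i\Big)\Big(\sum_{i\le M/\ell}\binom Ni\Big)\le(C\ell^2)^M\Big(\frac{eNp}M\Big)^Me^{2M}\le(C\ell^3)^M.$$

It remains to check that the list usually contains $J=\operatorname{supp}\hat x^M$. Fix a regular $A$, a vector $u$ as in (8), and $\bar u\in U_0$ with $\|u-\bar u\|\le\sqrt\eta$. By (4), the submatrix $A_J$ satisfies $\|A_J\|^2\le CM\ell$. The same bound then holds for the squared norm of each of its rows.

Given $A$, the differences $\tilde A_{ij}-A_{ij}$ are independent, with mean $-\eta A_{ij}$ and second moment $\eta(1+A_{ij}^2)$. Hence

$$E\Big[\sum_{j\in J}(\tilde b_j'\bar u-b_j'u)^2\,\Big|\,A\Big]\le2\|A_J'(\bar u-u)\|^2+2\eta^2\|A_J'\bar u\|^2+\eta\sum_i\bar u_i^2\sum_{j\in J}(1+A_{ij}^2)\le C\eta M\ell.$$

This $C$ does not depend on $c_5$. Choose $c_5$ so that the right side is at most $\tau^2M/(2\ell)$. By Markov's inequality, with conditional probability at least $1/2$, at most $M/\ell$ terms of the sum exceed $\tau^2$. Since $|b_j'u|=1$ on $J$, we then have $J\in\mathcal L(\tilde A)$.

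Basis pursuit is thus $(c_5\ell^{-4},C\ell^3,q)$-predictable. Proposition 1 with $\Lambda=C\ell^{17}$ gives (10) and (11). $\square$

The exponent in (2) is optimal up to the factor $\ell^{17}$, and hence up to a constant when $M$ is proportional to $N$. To see this, take Bernoulli measurements and let $x^*=e_1$ be the first coordinate vector. With probability $2^{-M-1}$, the first two columns agree in the first $M+1$ rows. Then $e_2$ is a minimizer at both steps, since every feasible $x$ has $\|x\|_1\ge|y_1|=1$. A solver that prefers $e_2$ makes an error.

The bound (11) is a counterpart of the sparsity test [1, Prop. 2] that allows discrete ensembles. It needs no further measurement, and the margin $C\ell^{18}$ is a constant when $M$ is proportional to $N$.

Our bounds can be summed over $M$, so they control the whole sequential procedure.

**Proposition 4.** *Let $M_0\le N$. For basis pursuit, the one-step rule started at $M_0$ returns $x^*$ with probability at least*

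$$1-CN\exp\big(-cM_0/\log^{17}(eN)\big).$$

*On this event it stops exactly one measurement after the first $M\ge M_0$ with $\hat x^M=x^*$. For any sparse decoder, the same holds with probability at least $1-CN\exp(-cM_0^3/(N^2\log^3(eN)))$.*

*Proof.* Sum (2), or the bound of Proposition 2, over $M_0\le M<N$. By (F3), $\hat x^N=x^*$ except with probability $e^{-cN}$. A correct reconstruction always satisfies the next measurement. $\square$

The total error probability is therefore at most $1/N$ for basis pursuit when $M_0\ge C\log^{18}(eN)$. For an arbitrary sparse decoder this holds when $M_0\ge CN^{2/3}\log^{4/3}(eN)$.

## V. Near-sparse signals

When $x^*$ is only approximately sparse, one wants to stop once the error is small. The confidence bound of [1, Prop. 4] requires Gaussian measurements and $T\ge3$. Proposition 3 makes no assumption on $x^*$, and gives a bound for all subgaussian ensembles starting from $T=1$.

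**Proposition 5.** *For basis pursuit, $T\ge1$ and $0<\gamma<1$, with probability at least $1-\gamma-Ce^{-cM/\ell^{17}}$,*

$$\|\hat x^M-x^*\|\le C\sqrt\ell\,\gamma^{-1/T}\max_{1\le i\le T}|a_{M+i}'\hat x^M-y_{M+i}|.$$

*Proof.* Take $\epsilon=\gamma^{1/T}/(C\sqrt\ell)$ in (10). $\square$

For fixed $T$ and small $\gamma$, a factor of order $\gamma^{-1/T}$ is needed even with Gaussian measurements. For Bernoulli measurements and an arbitrary error vector, no finite factor gives failure probability below $2^{-T}$.

## VI. General decoders in the Bernoulli case

We return to the setting of [1, Prop. 3], with Bernoulli measurements and an arbitrary feasible decoder. Feasibility alone already improves the bound $2^{-T}$ for fixed $T$ and $M\gg\ell$.

**Proposition 6.** *For every feasible decoder, the probability that $\hat x^M$ is wrong and satisfies the next $T$ measurements is at most $(C\ell/M)^{T/2}+Ce^{-cM}$. The three-step rule started at $M_0\le N$ errs with probability at most $C\log^{3/2}(eN)/\sqrt{M_0}$.*

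*Proof.* On $\mathcal G$, every nonzero vector in $\ker A$ has at least $2m+1\ge c_0M/\ell$ nonzero entries. By Erdős's inequality [12], a Bernoulli sum with $n$ nonzero coefficients vanishes with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$. This proves the first claim. For the second, sum over $M_0\le M<N$ and use (F3). $\square$

The next result shows that three steps cannot be reduced to two. It also shows that the starting point for sparse decoders in Proposition 4 is sharp up to the logarithmic factor. The proof uses a standard pigeonhole count, similar to [5, Thm. 1.1].

**Proposition 7.** *Let $N\to\infty$ and $M_0\to\infty$. There are a sparse decoder and a signal with the following properties.*

1. *If $M_0\le cN^{2/3}$, the one-step rule started at $M_0$ errs with probability tending to $1$.*
2. *If $\log M_0/\log N\to0$, so does the two-step rule.*

*Proof.* Put $s=M_0$, and fix an ordering of the set $\mathcal X$ of $0/1$ vectors with exactly $s$ ones. For $M\ge s$, the decoder returns the first feasible element of $\mathcal X$. If there is none, or if $M<s$, it returns any feasible vector with at most $M$ nonzero entries. Let $x^*$ be the last element of $\mathcal X$.

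Let $B$ be the matrix of the first $M_1\ge s$ measurements. Call $x\in\mathcal X$ *isolated* if no other element of $\mathcal X$ has the same image under $B$. Counting integer points shows that at most $(C\sqrt s)^{M_1}$ isolated elements have $\|Bx\|^2\le4sM_1$. By Chebyshev's inequality, $P(\|Bx^*\|^2>4sM_1)\le1/M_1$. The law of $B$ is invariant under column permutations, and $|\mathcal X|\ge(N/s)^s$. Hence

$$P(x^*\text{ is isolated})\le1/M_1+(C\sqrt s)^{M_1}(s/N)^s.\tag{12}$$

If $x^*$ is not isolated, then $\hat x^M\ne x^*$ for all $s\le M\le M_1$.

A nonzero error has $2r$ entries equal to $\pm1$, where $1\le r\le s$, and its other entries are zero. A new measurement misses it with probability $4^{-r}\binom{2r}r\ge1/(2\sqrt s)$. Condition successively on the past at steps $s,s+T,s+2T,\dots$. The probability that the $T$-step rule does not err is then at most the right side of (12) plus

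$$\big(1-(2\sqrt s)^{-T}\big)^{\lfloor(M_1-s)/T\rfloor}.\tag{13}$$

For the first claim, take $T=1$ and $M_1=s+\lfloor s/\log s\rfloor$. Then (13) tends to zero. The bound (12) is at most $1/s+(Cs^{3/2}/N)^s$, which tends to zero if $c$ is small.

For the second claim, take $T=2$ and $M_1=Rs$, where $R=\lfloor\log N/(2\log s)\rfloor\to\infty$. Again (13) tends to zero. For large $s$, the bound (12) is at most $1/s+(s/\sqrt N)^s$, which also tends to zero. $\square$

It was suggested in [1, Sec. IV] that $\|\hat x^M\|_0<M$ should certify recovery once $N^22^{1-M}\ll1$. The decoder above, at step $M=s+1$, shows that such a statement requires a restriction on the decoder or on $M$. This can also be seen from [5, Thm. 1.2].

## VII. Conclusion and discussion

We have shown that the one-step stopping rule of [1] does not require a continuous ensemble when the decoder is basis pursuit. After polylogarithmically many subgaussian measurements, it is correct with high probability for every fixed signal. With Bernoulli measurements and a sufficiently large polylogarithmic starting point, the least number of steps that works for all feasible decoders is three.

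The guarantees are asymptotic. We have not optimized the constants or the powers of $\ell$, and they are too large to give numerical bounds in moderate dimensions. We do not know whether the right side of (2) can be replaced by $Ce^{-cM}$ for all $M\ge C\log N$. We also have not reduced the margin in (11) to one, which would give the sparsity test proposed in [1] for basis pursuit. Finally, Proposition 1 applies to any predictable decoder, and it would be useful to know whether greedy or reweighted $\ell_1$ methods admit lists as short as those for basis pursuit.

## Appendix: Derivation of the small ball bound

We prove Lemma 2. Put $\beta=c_1/\sqrt\ell$. Fewer than $m$ entries of $v$ exceed $m^{-1/2}$ in magnitude, so the remaining entries have norm at least $\beta$. For $0\le\theta\le D_0$, the corresponding entries of $\theta v$ lie in $[-1/2,1/2]$. Together with the definition of $D(v)$, this gives

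$$\operatorname{dist}(\theta v,\mathbb Z^N)\ge\min(\beta\theta,\alpha)\qquad\text{for }0\le\theta<D(v).\tag{14}$$

Let $\phi(t)=Ee^{2\pi it\xi}$, and let $\bar\xi$ be the difference of two independent copies of $\xi$. Then

$$|Ee^{2\pi it\zeta_j}|\le1-\eta(1-|\phi(t)|)\le\exp\big(-\tfrac\eta2(1-|\phi(t)|^2)\big),$$

$$1-|\phi(t)|^2=E(1-\cos2\pi t\bar\xi)\ge8E\operatorname{dist}(t\bar\xi,\mathbb Z)^2.$$

Since $E\bar\xi^2=2$ and $E\bar\xi^4\le C$, there is a constant $K\geq 1$ with $P(1\le|\bar\xi|\le K)\ge c$. Take $t=\theta v_j$, multiply over $j$, and apply (14). For $|\theta|<D(v)/K$ we obtain

$$|Ee^{2\pi i\theta\zeta'v}|\le\exp\big(-4\eta E\operatorname{dist}(\theta\bar\xi v,\mathbb Z^N)^2\big)\le e^{-c_2\eta\beta^2\theta^2}+e^{-c_2\eta\alpha^2}.$$

Esseen's inequality [13] states that, for any real random variable $X$ and $r>0$,

$$P(|X|\le r)\le Cr\int_{-1/r}^{1/r}|Ee^{2\pi i\theta X}|\,d\theta.$$

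For $r>K/D(v)$, it follows that $P(|\zeta'v|\le r)\le Cr/(\beta\sqrt\eta)+Ce^{-c_2\eta\alpha^2}$. Monotonicity in $r$ covers smaller radii and proves the lemma. $\square$

## References

[1] D. M. Malioutov, S. R. Sanghavi and A. S. Willsky, "Sequential compressed sensing," *IEEE J. Sel. Topics Signal Process.*, 2010. arXiv:1003.0219.

[2] R. Ward, "Compressed sensing with cross validation," *IEEE Trans. Inf. Theory*, 2009.

[3] K. Tikhomirov, "Singularity of random Bernoulli matrices," *Ann. of Math.*, 2020.

[4] X. Hu, Z. Song and X. Wu, "Sharp singularity asymptotics for discrete random matrices," arXiv:2609.39463, 2026.

[5] A. Ferber, A. Sah, M. Sawhney and Y. Zhu, "Sparse recovery properties of discrete random matrices," arXiv:2203.06115, 2022.

[6] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, 2008.

[7] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, 2009.

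[8] I. Benjamini, G. Kalai and O. Schramm, "Noise sensitivity of Boolean functions and applications to percolation," *Publ. Math. IHÉS*, 1999.

[9] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[10] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 1989.

[11] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math. Acad. Sci. Paris*, 2008.

[12] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, 1945.

[13] C.-G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrsch. Verw. Gebiete*, 1966.
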